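# A Short Proof of Approximation, Estimation and Optimization Error Bounds for a Deep Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Keene & Welper (2025) bound the approximation, estimation and optimization errors of a deep network on the sphere in two theorems, one for the least squares loss and one for a kernel loss. Their proof builds on earlier papers and combines a coupled nonlinear recursion with chaining and matrix Bernstein inequalities. We give a short, self-contained proof of both theorems, with the same rates and probabilities. The main observation is that training reaches its final error level before the claimed exponential factor drops below $e^{-2}$. It therefore suffices to compare gradient descent with an explicit linear iteration over a finite horizon. The printed statements need two corrections, a bounded learning rate and a restored constant, and we show by example that they fail without them.

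## 1 Introduction

We revisit the training of a deep, fully connected network $f_\theta$ from $N$ random samples of a target $f$ on the unit sphere. Gradient descent is applied to

$$
\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N|f_\theta(x_i)-f(x_i)|^2, \tag{1}
$$

or to a variant with local averages in place of point values. Keene & Welper (2025, Theorems 2.2 and 2.4) state that the $L_2$ error decays exponentially, and the Sobolev norm of the residual stays bounded, until the error reaches a level given by the sum of an *approximation error* and an *estimation error*. Our purpose is to prove these two results by elementary means.

### 1.1 Literature Review

**The Original Proof:** The method of Keene & Welper (2025) goes back to Gentile & Welper (2022) and Welper (2023; 2024). The $L_2$ and Sobolev norms of the residual satisfy two coupled nonlinear inequalities, which are solved in a joint induction with the distance of the weights from initialization. Concentration and Hölder continuity of the neural tangent kernel (NTK) come from Welper (2023), where concentration is shown by chaining in Hölder norms. Sampling requires a second chaining argument for the loss (1). For the kernel loss it requires a matrix Bernstein inequality and a modified inner product. We know of no other proof of the two theorems.

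**Comparison with Kernel Methods:** Linearization at the initial weights is standard (Jacot et al., 2018; Chizat et al., 2019; Lee et al., 2019; Nitanda & Suzuki, 2021). Closest to our argument are papers that compare a network with kernel dynamics up to a stopping time. Bowman & Montúfar (2022a;b) do this for gradient flow, Nguyen & Mücke (2023) for gradient descent on shallow networks, and Zhou et al. (2026) for deep networks with bounded activations and symmetric initialization. We borrow this strategy, together with the a priori bound $O(\sqrt t)$ for the movement of the weights up to time $t$, used by Bowman & Montúfar (2022b) and Zhou et al. (2026). The main theorems of these papers are $L_2$ estimates under other hypotheses, and do not provide the Sobolev bound or cover the kernel loss.

**Other Ingredients:** The decay of the linear iteration and the use of Hilbert space valued sample means are classical in early stopping (Yao et al., 2007). Propagating covariance matrices through the layers of a random network is also well known, see Daniely et al. (2016) and, including derivatives in the input, Favaro et al. (2023).

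### 1.2 New Contributions

The tools above are known. Our contribution is to arrange them so that the technical parts of the original proof are no longer needed.

**Optimization:** We reduce the exponential decay to a statement on a finite horizon. One linear Grönwall inequality then replaces the coupled recursion and the joint induction, and Taylor's formula replaces Hölder continuity of the NTK.

**Initialization:** We prove concentration of the NTK in a Sobolev norm instead of a Hölder norm. Since this norm is an integral, it suffices to estimate moments of a $3\times3$ matrix at one pair of inputs. No chaining occurs.

**Estimation:** The samples enter through three fixed averages for the least squares loss and one for the kernel loss. None of them depends on the iterates, so no covering numbers or other complexity measures occur.

### 1.3 Overview

Section 2 states the results and relates them to the printed versions. Appendix A contains a deterministic convergence theorem. Its assumptions are verified in Appendix B for the initialization and in Appendices C and D for the two losses. Appendix E lists the textbook inequalities we use and gives the two counterexamples.

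## 2 Main Results

### 2.1 Setup

**Notations** Let $D=\mathbb S^{d-1}$, $d\ge2$, carry the uniform probability measure, with $L_2$ inner product $\langle\cdot,\cdot\rangle$. If $P_l$ is the projection onto spherical harmonics of degree $l$, the norm of $H^t(D)$ is

$$
\|v\|_t^2=\sum_{l\ge0}\mu_l^{2t}\|P_lv\|_{L_2}^2,\qquad \mu_l=1+\sqrt{l(l+d-2)}. \tag{2}
$$

Hölder's inequality gives $\|v\|_s\le\|v\|_0^{1-s}\|v\|_1^s$ for $0\le s\le 1$. We write $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_{op}$ for operator norms.

Generic constants $c$, and those in $\lesssim$, $\gtrsim$, $\sim$, depend only on the activation, the depth, the exponents $s,\beta$ below and the constants in the assumptions. Lemma B.3 shows that $d<2\beta+1$, so there is no separate dependence on $d$.

**Network** For depth $L\ge2$, let $f_\theta=f^{L+1}$, where

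$$
f^1(x)=W^0x,\qquad f^{\ell+1}(x)=W^\ell m_\ell^{-1/2}\sigma(f^\ell(x)),\quad \ell=1,\dots,L. \tag{3}
$$

The output is scalar and the hidden widths satisfy $d\le m_1\sim\dots\sim m_L$. Set $m:=m_{L-1}$. Initially all entries are independent, standard normal in $W^0,\dots,W^{L-1}$ and uniform signs in $W^L$. Only $\theta:=W^{L-1}$ is trained.

**Activation Functions** We assume that $\sigma\in C^4(\mathbb R)$ and

$$
|\sigma(t)|\lesssim|t|,\qquad |\sigma'(t)|+|\sigma''(t)|\lesssim1,\qquad \sigma^{(3)},\sigma^{(4)}\text{ are polynomially bounded}. \tag{4}
$$

**Training** The samples $x_1,\dots,x_N$ are uniform on $D$ and independent of each other and of the initial weights. For a loss $\mathcal L$, the iterates and residuals are

$$
\theta^{n+1}=\theta^n-\gamma\nabla\mathcal L(\theta^n),\qquad \kappa^n:=f_{\theta^n}-f. \tag{5}
$$

We exclude the trivial case $\kappa^0=0$.

**Neural Tangent Kernel** The NTK $\Gamma(x,y)$ is the limit in probability of $\hat\Gamma(x,y):=\nabla_\theta f_{\theta^0}(x)\cdot\nabla_\theta f_{\theta^0}(y)$ as $m\to\infty$. Its existence is part of Lemma B.2. With $Hv:=\int_D\Gamma(\cdot,y)v(y)\,dy$, the NTK is called coercive of order $\beta>0$ if

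$$
\langle v,Hv\rangle\gtrsim\|v\|_{-\beta}^2\qquad\text{for all smooth }v. \tag{6}
$$

### 2.2 Result I: Pointwise Sampling

Both results use the following hypotheses.

**Assumption 2.1.**

1. *The network (3), (4) is trained by (5), and its NTK satisfies (6).*
2. *The target $f$ belongs to $H^s(D)$ for some $0<s<1/2$.*
3. *The numbers $\alpha$, $c_h$, $h$ and $\tau>0$ satisfy*
$$
0\le\alpha<1-s,\qquad 1+\|\kappa^0\|_0\lesssim c_h^{1+\alpha},\qquad h=c_hm^{-\frac12\frac1{1+\alpha}},\qquad \tau\le h^{2\alpha}m. \tag{7}
$$
4. *The learning rate satisfies $0<\gamma\le\gamma_0$ for a sufficiently small constant $\gamma_0$.*

The number $\tau$ is deterministic. The events in the theorems do not depend on $c_h$, and on them the conclusions hold whenever (7) does. Thus $c_h$ may be fixed in advance, with $\tau=h^{2\alpha}m$ as in the original paper, or chosen after seeing the initial error.

**Theorem 2.2.** *Let Assumption 2.1 hold for the loss (1), and let $\|f\|_\infty\lesssim m^{1/2}$. For any $c_\Delta\ge1$, put*

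$$
\Delta=c_\Delta\frac{m^{3/2}}{N^{1/2}}\,h^{1-\frac{\alpha s}{2\beta}}\,\|\kappa^0\|_s^{-1}.
$$

*There are constants $c_a$, $c$, $C$ such that, with probability at least $1-cL(e^{-m}+e^{-\tau})$, every $n$ with*

$$
\|\kappa^k\|_0^2\ge c_a\,(h^\alpha+\Delta)^{s/\beta}\,\|\kappa^0\|_s^2\qquad\text{for all }k<n \tag{8}
$$

*satisfies*

$$
\|\kappa^n\|_0^2\le Ce^{-\gamma(h^\alpha+\Delta)n}\|\kappa^0\|_0^2,\qquad \|\kappa^n\|_s^2\le C\|\kappa^0\|_s^2. \tag{9}
$$

We prove this in Appendix C.

### 2.3 Result II: Kernel Sampling

Let $k(x,y)=k(x^Ty)$ be a zonal kernel with $\sup_x\|k(x,\cdot)\|_0\le C_k$, and consider

$$
\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\langle k(x_i,\cdot),f_\theta-f\rangle^2. \tag{10}
$$

By the Funk–Hecke formula (Atkinson & Han, 2012), the operator $(Kv)(x):=\langle k(x,\cdot),v\rangle$ multiplies spherical harmonics of degree $l$ by a number $\lambda_l$. For a cutoff $\Lambda>0$, we require

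$$
|\lambda_l|\lesssim1\quad\text{for all }l,\qquad \lambda_l\gtrsim1\quad\text{for }l\le\Lambda. \tag{11}
$$

**Theorem 2.3.** *Let Assumption 2.1 hold for the loss (10), with a kernel as above. For any $\tau_N>0$ and $c_\Delta\ge1$, put*

$$
\Delta=c_\Delta\left[C_k^2\Big(\frac{\tau_N}N\Big)^{1/2}+C_k^{-2}\Big(\frac N{\tau_N}\Big)^{1/2}\Lambda^{-s}+\Lambda^{-s}\right].
$$

*There are constants $c_a$, $c$, $C$ such that, with probability at least $1-ce^{-\tau}-2\tau_N(e^{\tau_N}-\tau_N-1)^{-1}$, every $n$ with (8) satisfies (9).*

We prove this in Appendix D.

### 2.4 Relation to the Printed Statements

Theorems 2.2 and 2.3 are Theorems 2.2 and 2.4 of Keene & Welper (2025). Their further hypotheses (coercivity in $H^s$, $2s\le\beta$ and non-degeneracy of the forward process) are not needed here. Their statements leave the constant $c_h$ unspecified, and the condition $\|\kappa^0\|_0\lesssim c_h^{1+\alpha}$ in (7) is the one their induction requires. We make two corrections.

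**Learning Rate** The printed condition is $\gamma\lesssim h\sqrt m$, and its right hand side tends to infinity for $\alpha>0$. In this generality the statements are false: Example E.1 shows that they fail for every fixed $\gamma$ above a constant. The mean value step in Lemma A.2 of that paper evaluates the residual at $\theta^n$ instead of the intermediate point, which drops a term of order $\gamma^2$. Our condition $\gamma\le\gamma_0$ is therefore necessary up to the value of $\gamma_0$, which we do not optimize.

**The Constant $c_h$** The printed version of (8) has $m^{-\frac12\frac\alpha{1+\alpha}}$ in place of $h^\alpha=c_h^\alpha m^{-\frac12\frac\alpha{1+\alpha}}$, and the original proof identifies the two. That version follows from ours on multiplying $c_a$ by $\max\{1,c_h\}^{\alpha s/\beta}$. Example E.2 shows that a dependence on $c_h$ cannot be omitted.

### 2.5 Sketch of Proof

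Throughout the proofs we abbreviate

$$
\delta:=h^\alpha+\Delta,\qquad p:=\frac s{2\beta},\qquad \varepsilon:=\delta^p\|\kappa^0\|_s,
$$

so that (8) reads $\|\kappa^k\|_0^2\ge c_a\varepsilon^2$. For pointwise sampling, set $K=I$ and $\Lambda=\infty$.

The linear iteration $z^k=(I-\gamma HK^2)^k\kappa^0$ is diagonal in spherical harmonics. It increases no Sobolev norm and reaches the level $\varepsilon$ after $n_*=\lceil1/(\gamma\delta)\rceil$ steps. Gradient descent is a perturbation of this iteration of relative size $\gamma\delta$ per step. Over $n_*$ steps Grönwall's inequality loses only a constant, and gives $\|\kappa^k-z^k\|_s\lesssim\varepsilon$.

Hence (8) forces $n\le n_*$. In that range $e^{-\gamma\delta n}\ge e^{-2}$, so (9) only asks that the two norms of the residual stay bounded.

## 3 Conclusion

Both theorems follow from one comparison with a linear iteration and concentration of finitely many averages. As in the original paper, coercivity of the NTK remains a hypothesis, and the results do not describe training after the final error level is reached.

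# A Gradient Descent Convergence

## A.1 Convergence Result

This appendix is deterministic. Let $\theta\mapsto f_\theta\in C(D)$ be twice continuously differentiable, with first derivative $J_\theta$ and second derivative $f''_\theta$. Put $J:=J_{\theta^0}$ and let $J^*$ be its $L_2$ adjoint. Both of our losses have the form

$$
\mathcal L(\theta)=\tfrac12|\kappa_\theta|_N^2,\qquad \kappa_\theta:=f_\theta-f,
$$

where $|\cdot|_N$ is the seminorm of a positive semi-definite symmetric bilinear form $(\cdot,\cdot)_N$ on the span of $f$ and $C(D)$.

**Theorem A.1.** *Let $0<s<1/2$, $p=s/(2\beta)\le1/2$ and $0<\delta\le1$. Put $\varepsilon:=\delta^p\|\kappa^0\|_s$ and $r:=\delta^{-1/2}\|\kappa^0\|_0$. Suppose that:*

1. *$H$ and $K$ multiply spherical harmonics of degree $l$ by $\omega_l$ and $\lambda_l$, where $\mu_l^{-2\beta}\lesssim\omega_l\lesssim1$, and (11) holds with $\Lambda^{-s}\le\delta^p$.*

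2. *For all $\theta,u,w$,*
$$
\|J_\theta w\|_\infty\lesssim\|w\|,\qquad \|f''_\theta[u,w]\|_\infty\lesssim\frac{\|u\|\|w\|}{\sqrt m},\qquad \|J_\theta w\|_1\lesssim\Big(1+\frac{\|\theta-\theta^0\|}{\sqrt m}\Big)\|w\|. \tag{12}
$$

3. *For all $v\in L_2$,*
$$
\|(JJ^*-H)v\|_s\lesssim\delta\|v\|_0. \tag{13}
$$

4. *The initial error satisfies*
$$
0<\varepsilon\le\|\kappa^0\|_0\lesssim\delta^{2+p}\sqrt m. \tag{14}
$$

5. *The seminorm satisfies*
$$
|v|_N\lesssim\|v\|_\infty\quad\text{for }v\in C(D),\qquad |\kappa^0|_N\lesssim\|\kappa^0\|_0. \tag{15}
$$

6. *For all $u,w$ and $v=\kappa^0+Ju$,*
$$
\big|(v,Jw)_N-\langle K^2v,Jw\rangle\big|\lesssim\delta\Big(\|v\|_0+\varepsilon+\varepsilon\frac{\|u\|}r\Big)\|w\|. \tag{16}
$$

*Then there are constants $\gamma_0$, $c_a$, $C$ with the following property. If $\gamma\le\gamma_0$ and $\|\kappa^k\|_0^2\ge c_a\varepsilon^2$ for all $k<n$, then*

$$
\|\kappa^n\|_0^2\le Ce^{-\gamma\delta n}\|\kappa^0\|_0^2,\qquad\|\kappa^n\|_s^2\le C\|\kappa^0\|_s^2.
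$$

## A.2 Loss Reduction and Linearization

The first lemma bounds the movement of the weights without using the NTK.

**Lemma A.2.** *Assume (12), (14) and (15). If $\gamma_0\le 1$ is sufficiently small and $\gamma\le\gamma_0$, then $\|\theta^k-\theta^0\|^2\le\gamma k|\kappa^0|_N^2$ for all $k$.*

*Proof.* The first two derivatives of $\mathcal L$ in direction $w$ are $(\kappa_\theta,J_\theta w)_N$ and $|J_\theta w|_N^2+(\kappa_\theta,f''_\theta[w,w])_N$. Hence (12) and (15) give

$$
|\kappa_\theta-\kappa_\vartheta|_N\lesssim\|\theta-\vartheta\|,\qquad \|\nabla\mathcal L(\theta)\|\lesssim|\kappa_\theta|_N,\qquad \|\nabla^2\mathcal L(\theta)\|_{op}\lesssim1+\frac{|\kappa_\theta|_N}{\sqrt m}. \tag{17}
$$

Suppose that $\mathcal L(\theta^k)\le\mathcal L(\theta^0)$. By the first two bounds, $|\kappa_\theta|_N\lesssim|\kappa^0|_N\lesssim\sqrt m$ on the segment from $\theta^k$ to $\theta^{k+1}$. By the third, the Hessian is bounded there by a constant independent of $k$. For small $\gamma_0$, Taylor's formula yields

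$$
\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\frac\gamma2\|\nabla\mathcal L(\theta^k)\|^2.
$$

By induction this holds for all $k$. Cauchy–Schwarz and telescoping now give

$$
\|\theta^k-\theta^0\|^2\le k\gamma^2\sum_{i<k}\|\nabla\mathcal L(\theta^i)\|^2\le2\gamma k\,\mathcal L(\theta^0).\qquad\square
$$

The second lemma compares the gradient with that of the linearized network.

**Lemma A.3.** *Assume (12) and (15). For $\theta=\theta^0+u$, $v=\kappa^0+Ju$ and all $w$,*

$$
\|\kappa_\theta-v\|_\infty\lesssim\frac{\|u\|^2}{\sqrt m},\qquad \|\kappa_\theta-v\|_1\lesssim\|u\|+\frac{\|u\|^2}{\sqrt m},
$$

$$
\big|\nabla\mathcal L(\theta)\cdot w-(v,Jw)_N\big|\lesssim\frac{(\|\kappa^0\|_0+\|u\|)\|u\|}{\sqrt m}\|w\|.
$$

*Proof.* By (12), $\|(J_{\theta^0+tu}-J)w\|_\infty\lesssim m^{-1/2}\|u\|\|w\|$ for $0\le t\le1$. Apply this bound, and the last one in (12), to $\kappa_\theta-v=\int_0^1(J_{\theta^0+tu}-J)u\,dt$ to obtain the first two claims. For the third, write

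$$
\nabla\mathcal L(\theta)\cdot w-(v,Jw)_N=(\kappa_\theta-v,Jw)_N+(\kappa_\theta,(J_\theta-J)w)_N.
$$

Now use Cauchy–Schwarz, (15) and the bound $|\kappa_\theta|_N\lesssim\|\kappa^0\|_0+\|u\|$ from (17). $\square$

## A.3 Proof of Theorem A.1

Let $n_*:=\lceil1/(\gamma\delta)\rceil$, so that $1\le\gamma\delta n_*\le2$. For $k\le n_*$, define

$$
u^k:=\theta^k-\theta^0,\qquad v^k:=\kappa^0+Ju^k,\qquad z^k:=(I-\gamma HK^2)^k\kappa^0.
$$

**1. The residual is close to $v^k$.** Lemma A.2 gives $\|u^k\|\lesssim r$. From (14) and $p\le1/2$ we have

$$
\frac{r^2}{\sqrt m}\lesssim\delta^{1+p}\|\kappa^0\|_0\le\delta\varepsilon,\qquad \|\kappa^0\|_0\le r\le\frac\varepsilon\delta. \tag{18}
$$

Thus Lemma A.3 yields $\|\kappa^k-v^k\|_0\lesssim\delta\varepsilon$ and $\|\kappa^k-v^k\|_1\lesssim\varepsilon/\delta$. By interpolation,

$$
\|\kappa^k-v^k\|_s\lesssim\delta^{1-2s}\varepsilon\le\varepsilon.
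$$

**2. The sequence $v^k$ almost follows the linear iteration.** The identity $v^{k+1}=v^k-\gamma J\nabla\mathcal L(\theta^k)$ can be written as

$$
\begin{aligned}
v^{k+1}&=(I-\gamma HK^2)v^k+\gamma\eta^k,\\
\eta^k&:=(H-JJ^*)K^2v^k-J\big[\nabla\mathcal L(\theta^k)-J^*K^2v^k\big].
\end{aligned} \tag{19}
$$

By Lemma A.3, (18) and (16), the bracket has norm $\lesssim\delta(\|v^k\|_0+\varepsilon)$. The operator $J$ is bounded into $H^s$ by (12), and $K$ is bounded on $L_2$. Together with (13), this shows

$$
\|\eta^k\|_s\lesssim\delta(\|v^k\|_0+\varepsilon).
$$

**3. The linear iteration decays.** The eigenvalues of $HK^2$ are $a_l=\omega_l\lambda_l^2$. For small $\gamma_0$ we have $0\le\gamma a_l\le1$, so $I-\gamma HK^2$ increases neither the $L_2$ nor the $H^s$ norm. For $l\le\Lambda$, the inequalities $e^{-t}\le t^{-p}$ and $a_l\gtrsim\mu_l^{-2\beta}$ give

$$
(1-\gamma a_l)^k\le e^{1-\gamma a_l(k+1)}\lesssim[\gamma(k+1)]^{-p}\mu_l^s.
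$$

For $l>\Lambda$, we use $(1-\gamma a_l)^k\le1\le\Lambda^{-s}\mu_l^s\le\delta^p\mu_l^s$. Therefore $\|z^k\|_0\lesssim([\gamma\delta(k+1)]^{-p}+1)\,\varepsilon$. Since $\sum_{k<n_*}(k+1)^{-p}\le2n_*^{1-p}$, it follows that

$$
\|z^{n_*}\|_0\lesssim\varepsilon,\qquad \gamma\delta\sum_{k<n_*}\big(\|z^k\|_0+\varepsilon\big)\lesssim\varepsilon. \tag{20}
$$

**4. Comparison.** Put $y_k:=\|v^k-z^k\|_s$. Then $y_0=0$ and $\|v^k\|_0\le y_k+\|z^k\|_0$. By Steps 2 and 3,

$$
y_{k+1}\le(1+c\gamma\delta)\,y_k+c\gamma\delta\big(\|z^k\|_0+\varepsilon\big).
$$

As $(1+c\gamma\delta)^{n_*}\le e^{2c}$, iterating and using (20) gives $y_k\lesssim\varepsilon$. With Step 1 we obtain $\|\kappa^k-z^k\|_s\lesssim\varepsilon$ for all $k\le n_*$. Since $\varepsilon\le\|\kappa^0\|_0\le\|\kappa^0\|_s$, there is a constant $c_1\ge1$ such that

$$
\|\kappa^{n_*}\|_0\le c_1\varepsilon,\qquad \|\kappa^k\|_0\le c_1\|\kappa^0\|_0,\qquad\|\kappa^k\|_s\le c_1\|\kappa^0\|_s\qquad(k\le n_*).
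$$

Choose $c_a>c_1^2$. Then the inequality $\|\kappa^k\|_0^2\ge c_a\varepsilon^2$ fails at $k=n_*$, so $n\le n_*$ and $e^{-\gamma\delta n}\ge e^{-2}$. The theorem follows with $C=e^2c_1^2$. $\square$

# B Initialization

Here we verify the assumptions of Theorem A.1 that do not involve the loss.

## B.1 Derivative Bounds

For $j=1,\dots,d$, let $\partial_j$ be the derivative in $x$ along the tangent field $e_j-(e_j^Tx)x$, which has length at most one. These derivatives are the components of the surface gradient. Since $l(l+d-2)$ are the eigenvalues of the negative Laplace–Beltrami operator,

$$
\|v\|_1^2\sim\|v\|_0^2+\sum_j\|\partial_jv\|_0^2. \tag{21}
$$

Set $\sigma_\ell:=\sigma$ for $\ell<L$ and $\sigma_L:=\sigma'$. Using the initial weights, define $\varphi^0(x):=x$ and, for $\ell=1,\dots,L$,

$$
\varphi^\ell:=m_\ell^{-1/2}\sigma_\ell(W^{\ell-1}\varphi^{\ell-1}),\qquad\text{so that}\qquad
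\partial_j\varphi^\ell=m_\ell^{-1/2}\sigma_\ell'(W^{\ell-1}\varphi^{\ell-1})\odot W^{\ell-1}\partial_j\varphi^{\ell-1}. \tag{22}
$$

Here $\odot$ is the entrywise product. With $\varphi:=\varphi^{L-1}$, the network is $f_\theta=m_L^{-1/2}W^L\sigma(\theta\varphi)$.

Let $E_\ell$ be the event that the initial weights satisfy $\|W^i\|_{op}\le c\sqrt m$ for all $i<\ell$, and put $E:=E_L$. By (F1) in Appendix E.1, a suitable $c$ gives $\Pr[E]\ge1-Le^{-m}$. Since $|\sigma_\ell(t)|\lesssim1+|t|$ and $|\sigma_\ell'|\lesssim1$, induction in (22) shows that

$$
\|\varphi^\ell(x)\|+\|\partial_j\varphi^\ell(x)\|\lesssim1\qquad\text{on }E_\ell,\text{ for all }x\text{ and }j. \tag{23}
$$

**Lemma B.1.** *On $E$, the bounds (12) hold and $\|f_{\theta^0}\|_\infty\lesssim\sqrt m$.*

*Proof.* We have $|f_{\theta^0}|\le\|\sigma(\theta^0\varphi)\|\lesssim\sqrt m$. With $\sigma'$ and $\sigma''$ evaluated at $(\theta\varphi)_i$,

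$$
\begin{aligned}
J_\theta w&=m_L^{-1/2}\sum_iW_i^L\,\sigma'\,(w\varphi)_i,\\
f''_\theta[u,w]&=m_L^{-1/2}\sum_iW_i^L\,\sigma''\,(u\varphi)_i(w\varphi)_i,\\
\partial_j(J_\theta w)&=m_L^{-1/2}\sum_iW_i^L\big[\sigma''\,(\theta\partial_j\varphi)_i(w\varphi)_i+\sigma'\,(w\partial_j\varphi)_i\big].
\end{aligned}
$$

The factors $W_i^L$, $\sigma'$ and $\sigma''$ are bounded. Cauchy–Schwarz in $i$ and (23) bound the three expressions by constant multiples of $\|w\|$, $m^{-1/2}\|u\|\|w\|$ and $(m^{-1/2}\|\theta\|_{op}+1)\|w\|$. We conclude with $\|\theta\|_{op}\le c\sqrt m+\|\theta-\theta^0\|$ and (21). $\square$

## B.2 Concentration

**Lemma B.2.** *The NTK $\Gamma(x,y)$ exists and is a continuous function of $x^Ty$ with $|\Gamma|\lesssim1$. For $1\le\tau\le m$, with probability at least $1-Le^{-m}-e^{-\tau}$, the event $E$ occurs and*

$$
\|(JJ^*-H)v\|_1\lesssim\sqrt{\tau/m}\,\|v\|_0\qquad\text{for all }v\in L_2.
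$$

*Proof.* Put $q:=2\tau$ and let $[X]_q:=(\mathbb E\|X\|^q)^{1/q}$.

**1. A recursion for $3\times3$ matrices.** Fix $x,y\in D$ and $j$. Let $G^\ell$ be the Gram matrix of the vectors $\varphi^\ell(x)$, $\varphi^\ell(y)$, $\partial_j\varphi^\ell(x)$. By (22),

$$
G^\ell=\frac1{m_\ell}\sum_{i=1}^{m_\ell}F_\ell(Z_i),\qquad F_\ell(z):=b(z)b(z)^T,\qquad b(z):=\big(\sigma_\ell(z_1),\,\sigma_\ell(z_2),\,\sigma_\ell'(z_1)z_3\big)^T,
$$

where the $Z_i$ are the rows of $W^{\ell-1}[\varphi^{\ell-1}(x),\varphi^{\ell-1}(y),\partial_j\varphi^{\ell-1}(x)]$. Conditionally on $W^0,\dots,W^{\ell-2}$, they are independent with law $\mathcal N(0,G^{\ell-1})$. Define the deterministic counterpart by

$$
\Phi_\ell(G):=\mathbb E_{Z\sim\mathcal N(0,G)}F_\ell(Z),\qquad \bar G^0:=G^0,\qquad\bar G^\ell:=\Phi_\ell(\bar G^{\ell-1}).
$$

By (4), $\|F_\ell(z)\|\lesssim1+\|z\|^2$, and $F_\ell$ is $C^2$ with polynomially bounded derivatives. The first property shows $\|\bar G^\ell\|\lesssim1$. The second and (F4) show that $\Phi_\ell$ is Lipschitz on bounded sets of positive semi-definite matrices.

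The event $E_{\ell-1}$ is determined by $W^0,\dots,W^{\ell-2}$, and on it $\|G^{\ell-1}\|\lesssim1$ by (23). There the entries of $F_\ell(Z_i)$ are conditionally sub-exponential with bounded norm. We apply (F2) conditionally and use $E_\ell\subset E_{\ell-1}$ and $q\le 2m$:

$$
\begin{aligned}
\big[1_{E_\ell}(G^\ell-\bar G^\ell)\big]_q
&\le\big[1_{E_{\ell-1}}(G^\ell-\Phi_\ell(G^{\ell-1}))\big]_q+\big[1_{E_{\ell-1}}(\Phi_\ell(G^{\ell-1})-\Phi_\ell(\bar G^{\ell-1}))\big]_q\\
&\lesssim\sqrt{\tau/m}+\big[1_{E_{\ell-1}}(G^{\ell-1}-\bar G^{\ell-1})\big]_q.
\end{aligned}
$$

Hence $[1_E(G^\ell-\bar G^\ell)]_q\lesssim\sqrt{\tau/m}$ for all $\ell\le L$, uniformly in $x,y,j$.

**2. The kernel at one pair of points.** The entries of $\nabla_\theta f_{\theta^0}$ are $W_i^L\varphi_i^L\varphi_{i'}^{L-1}$. Since $(W_i^L)^2=1$,

$$
\hat\Gamma(x,y)=G_{12}^LG_{12}^{L-1},\qquad\partial_j\hat\Gamma(x,y)=G_{32}^LG_{12}^{L-1}+G_{12}^LG_{32}^{L-1}.
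$$

Let $\Gamma$ and $\Gamma_j$ be the same expressions with $\bar G$ in place of $G$. They are continuous, bounded and independent of the widths. All factors are bounded on $E$, so Step 1 gives

$$
\big[1_E(\hat\Gamma-\Gamma)(x,y)\big]_q+\big[1_E(\partial_j\hat\Gamma-\Gamma_j)(x,y)\big]_q\lesssim\sqrt{\tau/m}. \tag{24}
$$

In particular, $\Gamma$ is the limit in probability of $\hat\Gamma$. The upper left $2\times2$ block of $\Phi_\ell(G)$ depends only on the same block of $G$, so $\Gamma$ depends only on $x^Ty$.

**3. Integration.** Put

$$
X^2:=\|\hat\Gamma-\Gamma\|_{L_2(D\times D)}^2+\sum_j\|\partial_j\hat\Gamma-\Gamma_j\|_{L_2(D\times D)}^2.
$$

Minkowski's integral inequality with exponent $q/2\ge1$ and (24) give $[1_EX]_q^2=[1_EX^2]_{q/2}\lesssim\tau/m$. By Markov's inequality, $1_EX\le e[1_EX]_q\lesssim\sqrt{\tau/m}$ except with probability $e^{-q}\le e^{-\tau}$.

Taking $\tau=1$ and $m\to\infty$, we find a sequence of realizations along which $X\to0$. Weak derivatives pass to $L_2$ limits, so $\Gamma_j=\partial_j\Gamma$. Finally, $JJ^*-H$ has integral kernel $\hat\Gamma-\Gamma$. Cauchy–Schwarz in $y$ and (21) therefore give $\|(JJ^*-H)v\|_1\lesssim X\|v\|_0$. $\square$

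**Lemma B.3.** *Under (6), $H$ multiplies spherical harmonics of degree $l$ by a number $\omega_l$ with $\mu_l^{-2\beta}\lesssim\omega_l\lesssim1$. Moreover $2\beta>d-1$, and hence $p\le s$.*

*Proof.* The kernel $\Gamma$ is zonal and bounded, so the first claim follows from the Funk–Hecke formula and (6). It is also continuous and positive semi-definite, so $H$ has finite trace by Mercer's theorem. As $l\to\infty$, the multiplicity of $\omega_l$ has order $l^{d-2}$ and $\mu_l$ has order $l$. Thus $\sum_{l\ge1}l^{d-2-2\beta}<\infty$. $\square$

## B.3 Reduction to Sample Errors

The following reductions apply to both main theorems, with $\delta=h^\alpha+\Delta$ and $c_a,C\ge1$.

For $n=0$ there is nothing to prove. For $n\ge1$, condition (8) at $k=0$ gives $\varepsilon\le\|\kappa^0\|_0\le\|\kappa^0\|_s$. Hence $\delta\le1$, and since $\Delta>0$, also $h<1$ and $\tau\le\delta^2m\le m$. For $\tau<1$ the probability bounds are void if $c$ is large. We may therefore assume $1\le\tau\le m$ and work on the event of Lemma B.2.

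Lemma B.3 provides the conditions on $H$ and $p$, and Lemma B.1 provides (12). Lemma B.2 provides (13), because $\sqrt{\tau/m}\le h^\alpha\le\delta$. Finally, $\alpha(1+p)\le(1-s)(1+s)\le1$, so (7) gives

$$
\frac{\|\kappa^0\|_0}{\sqrt m}\lesssim\frac{c_h^{1+\alpha}}{\sqrt m}=h^{1+\alpha}\le h^{\alpha(2+p)}\le\delta^{2+p}.
$$

This is (14). For each loss, it remains to check (15), (16) and $\Lambda^{-s}\le\delta^p$.

# C Sampling

For the loss (1), we have $(v,w)_N=\frac1N\sum_iv(x_i)w(x_i)$, $K=I$ and $\Lambda=\infty$. The condition on $\Lambda$ and the first part of (15) are immediate.

## C.1 Concentration

**Lemma C.1.** *Fix initial weights in $E$ and let $\tau\ge1$. With probability at least $1-3e^{-\tau}$ over the samples,*

$$
|\kappa^0|_N^2\le2\|\kappa^0\|_0^2+\|\kappa^0\|_\infty^2\frac\tau N
$$

*and, for all $u,w$ and $v=\kappa^0+Ju$,*

$$
\big|(v,Jw)_N-\langle v,Jw\rangle\big|\lesssim\big(\|\kappa^0\|_\infty+\|u\|\big)\sqrt{\frac\tau N}\,\|w\|.
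$$

*Proof.* The variables $Y_i:=\kappa^0(x_i)^2/\|\kappa^0\|_\infty^2$ lie in $[0,1]$, where $e^y\le1+2y$. Thus $\mathbb E\exp(\sum_iY_i)\le\exp(2N\mathbb EY_1)$. By Markov's inequality, $\sum_iY_i\le2N\mathbb EY_1+\tau$ except with probability $e^{-\tau}$. This is the first claim.

Regard $\psi(x):=\nabla_\theta f_{\theta^0}(x)$, $u$ and $w$ as vectors. Then $\|\psi(x)\|\lesssim1$ by (12), and

$$
v(x)\,(Jw)(x)=w^T\big[\kappa^0(x)\psi(x)\big]+w^T\big[\psi(x)\psi(x)^T\big]u.
$$

The two brackets do not depend on $u$ or $w$, and have norms $\lesssim\|\kappa^0\|_\infty$ and $\lesssim1$. Applying (F3) to each proves the second claim. $\square$

## C.2 Convergence: Proof of Theorem 2.2

By Lemma C.1 and $\delta\varepsilon\le\|\kappa^0\|_0$, conditions (15) and (16) hold as soon as

$$
\big(\|\kappa^0\|_\infty+r\big)\sqrt{\tau/N}\lesssim\delta\varepsilon. \tag{25}
$$

Lemma B.1 and the bound on $f$ give $\|\kappa^0\|_\infty\lesssim\sqrt m$, and (14) gives $r\lesssim\sqrt m$. Moreover, $\tau\le m$ and $h\sqrt m\ge c_h\gtrsim1$. The left hand side of (25) is therefore at most a constant times

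$$
\frac m{\sqrt N}\lesssim\frac{m^{3/2}h}{\sqrt N}\le\Delta\,h^{\alpha p}\,\|\kappa^0\|_s\le\delta\varepsilon.
$$

Theorem A.1 now gives the result, with failure probability at most $Le^{-m}+4e^{-\tau}$. $\square$

# D Kernels

For the loss (10), we have $(v,w)_N=\langle Mv,w\rangle$ with

$$
M:=\frac1N\sum_{i=1}^Nk(x_i,\cdot)\otimes k(x_i,\cdot).
$$

## D.1 Concentration

**Lemma D.1.** *For $\tau_N\ge1$, with probability at least $1-e^{-\tau_N}$, we have $\|M-K^2\|_{op}\le3C_k^2\sqrt{\tau_N/N}$ as operators on $L_2$.*

*Proof.* The summands of $M$ have Hilbert–Schmidt norm at most $C_k^2$. Their mean is $K^2$, because $\mathbb E[(Kv)(x_i)(Kw)(x_i)]=\langle K^2v,w\rangle$. Apply (F3) in the space of Hilbert–Schmidt operators. $\square$

## D.2 Convergence: Proof of Theorem 2.3

For $\tau_N<1$ the probability bound is void, since then $e^{\tau_N}-\tau_N-1\le2\tau_N$. Otherwise, on the event of Lemma D.1 we have $\|M-K^2\|_{op}\le3\delta$. With (12), this gives (16). It also gives $\|M\|_{op}\lesssim1$, hence $|v|_N\lesssim\|v\|_0$ and (15). Finally, $\Lambda^{-s}\le\Delta\le\delta\le\delta^p$.

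Theorem A.1 applies. Since $\tau\le m$, the failure probability is at most

$$
Le^{-m}+e^{-\tau}+e^{-\tau_N}\le(L+1)e^{-\tau}+\frac{2\tau_N}{e^{\tau_N}-\tau_N-1}.\qquad\square
$$

**Remark D.2.** The proof uses only $C_k^2\sqrt{\tau_N/N}\le\delta$ and $\Lambda^{-s}\le\delta^p$. Theorem 2.3 therefore also holds with $\Delta=C_k^2\sqrt{\tau_N/N}+\Lambda^{-2\beta}$, which has no term that grows with $N$.

# E Supplementary Material

## E.1 Standard Inequalities

**(F1) Gaussian matrices** (Davidson & Szarek, 2001, Theorem II.13). An $a\times b$ matrix $W$ with independent standard normal entries satisfies $\|W\|_{op}\le\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$.

**(F2) Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1, with the tail integrated). If $X_1,\dots,X_n$ are i.i.d. real variables with $\mathbb Ee^{|X_1|/B}\le2$, then for $q\ge1$ and an absolute constant $c$,

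$$
\Big(\mathbb E\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|^q\Big)^{1/q}\le cB\Big(\sqrt{\frac qn}+\frac qn\Big).
$$

**(F3) Bounded averages.** If $X_1,\dots,X_N$ are i.i.d. in a separable Hilbert space with $\|X_i\|\le B$, and $t\ge1$, then with probability at least $1-e^{-t}$,

$$
\Big\|\frac1N\sum_iX_i-\mathbb EX_1\Big\|\le3B\sqrt{\frac tN}.
$$

Indeed, the left hand side has mean at most $B/\sqrt N$ and changes by at most $2B/N$ if one $X_i$ is replaced. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by more than $B\sqrt{2t/N}$ with probability at most $e^{-t}$.

**(F4) Gaussian interpolation** (Talagrand, 2011, Section 1.3). Let $F\in C^2(\mathbb R^n)$ have polynomially bounded derivatives up to order two. For positive semi-definite, possibly singular $G_0,G_1$ and $G_t:=(1-t)G_0+tG_1$,

$$
\mathbb E_{\mathcal N(0,G_1)}F-\mathbb E_{\mathcal N(0,G_0)}F=\frac12\sum_{a,b}(G_1-G_0)_{ab}\int_0^1\mathbb E_{\mathcal N(0,G_t)}\frac{\partial^2F}{\partial z_a\partial z_b}\,dt.
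$$

## E.2 Necessity of the Two Corrections

The examples below are not used in the proofs. Fix any activation and depth with (4) and (6), fix $0<\alpha<1-s$, and let $m\to\infty$. We use the loss (1) and a constant target $f\equiv b$.

Averaging over the signs $W^L$ and using (21) and (23) gives $\mathbb E[1_E\|f_{\theta^0}\|_1^2]\lesssim1$. Hence there is a constant $B$ such that, for large $m$ and with probability at least $1/2$, we have $\|f_{\theta^0}\|_1\le B$ and the estimates of Lemmas B.2 and C.1 hold with parameter $\sqrt m$ in place of $\tau$. For $b\ge2B$, the numbers $|\langle\kappa^0,1\rangle|$, $\|\kappa^0\|_0$ and $\|\kappa^0\|_s$ then lie in $[b/2,3b/2]$. Choose $N\ge m^2$ so large that $\Delta\to0$ on this event.

In both examples the printed theorem claims a success probability tending to one, but its conclusion fails on this event.

**Example E.1 (Learning Rate).** Take $b=2B$, $c_h\sim1$ and a fixed $\gamma>2/\omega_0$. Since $h\sqrt m\to\infty$, the printed condition on $\gamma$ holds for large $m$, whatever its implied constant.

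Fix $n$. Lemma C.1 gives (15), so by (17) the displacements $u^0,\dots,u^n$ are bounded independently of $m$. Lemmas A.3, B.2 and C.1 then show that $\kappa^k-v^k$ and the terms $\eta^k$ in (19) tend to zero in $L_2$. Consequently,

$$
\langle\kappa^k,1\rangle=(1-\gamma\omega_0)^k\langle\kappa^0,1\rangle+o(1),\qquad k\le n.
$$

Thus $\|\kappa^k\|_0\ge|1-\gamma\omega_0|^kB-o(1)$, while the threshold in (8) tends to zero. So (8) holds for large $m$. Since $\|\kappa^0\|_0\le3B$, the conclusion (9) fails if $n$ was chosen with $|1-\gamma\omega_0|^n>3\sqrt C$.

**Example E.2 (The Constant $c_h$).** Take $b=\sqrt m$, a small fixed $\gamma$, and $c_h\sim\|\kappa^0\|_0$, which is the choice made in the original proof. Then $h^\alpha\to\infty$.

If $c_a$ does not depend on $c_h$, the printed threshold $c_a(m^{-\frac12\frac\alpha{1+\alpha}}+\Delta)^{s/\beta}\|\kappa^0\|_s^2$ is $o(\|\kappa^0\|_0^2)$. The printed theorem with $n=1$ would then give $\|\kappa^1\|_0=o(\|\kappa^0\|_0)$. However, (12), (17) and Lemma B.1 give

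$$
\|\kappa^1-\kappa^0\|_0\lesssim\gamma\|\kappa^0\|_\infty\lesssim\gamma\sqrt m\lesssim\gamma\|\kappa^0\|_0,
$$

which is a contradiction for small $\gamma$.

Both examples carry over to the kernel loss. Let $K$ be the projection onto degrees at most $\Lambda$, with $\Lambda,\tau_N\to\infty$ and $N/\tau_N\sim C_k^4\Lambda^s$. Then $\Delta\to0$ and $K1=1$, and Lemma D.1 takes the place of Lemma C.1.
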